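# When the Erdős–Rényi Fixed Point Fails: Exact Fluctuations and a Sharp Threshold in Discrete Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete graph diffusion starts sampling from an Erdős–Rényi (E-R) graph. Jamadandi, Keriven and Roumy proved that one application of a GNN denoiser to such a graph gives almost constant edge predictions when the mean degree $d$ is large compared with $\log n$. They inferred that the whole reverse process stays close to E-R. We study when this inference holds. We first remove the logarithm and the density-dependent constant from their theorem, and extend it to the full trajectory. For smooth denoisers of any fixed depth, we then compute the degree variance of the generated graph to leading order. For time-independent link predictors with a stable density, a single explicit number $\lambda$ decides the outcome. After $T$ steps of the linear schedule, the variance has order $d$, $d\log T$ or $dT^{2(\lambda-1)}$, according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. In the last case the sampler leaves the E-R regime exactly when $T$ reaches order $d^{1/(2(\lambda-1))}$.

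## 1 Introduction

Discrete diffusion models [2, 3] generate a graph by repeatedly resampling its edges, starting from an E-R graph with $n$ nodes and edge probability $p$. Without node features, all heterogeneity in the output has to be created by the denoiser.

Jamadandi, Keriven and Roumy [1, Theorem 4.2] identified an obstruction. On an E-R input with node features $\mathbf X$, the predicted edge probabilities $\hat p$ satisfy
$$\operatorname{std}(\hat p)\lesssim C\operatorname{std}(\mathbf X)+\epsilon$$
with probability $1-\delta$. For GCN and GIN they require $pn\gtrsim\epsilon^{-2}\log(n/\delta)$. For a $K$-layer GAT they require $pn\gtrsim\log(n/\delta)$ and obtain $C=p^{-K}$.

This fixed-point theorem concerns the first denoising step only. Later graphs have dependent edges, and the denoiser reacts to fluctuations that it produced itself. A one-step upper bound cannot tell whether these fluctuations die out or grow. We show that both can happen.

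We make four contributions.

1. We prove the one-step theorem with $C=O(1)$ for all three architectures, under the condition $pn\gtrsim\epsilon^{-2}+\log(1/\delta)$. The dependence on $\epsilon$ is optimal for GCN and GIN (Theorem 4.1).
2. We extend it to the whole reverse process, and couple the generated graph to an actual E-R graph (Theorem 4.2).
3. For smooth denoisers we replace the upper bound by an asymptotic equality. It allows general schedules, time-dependent weights and edge-modulated predictions (Theorem 5.1).
4. We find the exact stability threshold of the fixed point, and the order of the number of steps needed to escape it (Theorem 5.2).

## 2 Related work

**GNNs on large random graphs.** The closest result is [1], whose architectures and layerwise estimate we reuse. Error terms of order $(pn)^{-1/2}$ appear in [4] for convolutional networks when $pn\gtrsim\log n$. General aggregations are treated in [5]. Adam-Day et al. [6] show qualitatively that a large class of networks is asymptotically constant. These works evaluate a network once, on a prescribed random graph model.

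**Graph diffusion and graph dynamics.** Revolinsky et al. [7] give a condition under which residual connections prevent a denoiser from collapsing. Rozada et al. [8] define a diffusion on graphons. Laws of large numbers for local edge dynamics on dense graphs are developed in [9]. We instead follow the fluctuations until they become macroscopic, and allow the mean degree to diverge arbitrarily slowly.

**Instability of reverse processes.** The view of generation as the loss of stability of a symmetric fixed point comes from Raya and Ambrogioni [10]. A statistical-mechanics analysis for discrete data is given in [11]. Linearizing a Markov chain about its mean trajectory is classical [12], and three-regime behavior is familiar from urn models [13]. We handle sparse graphs by discarding atypical degrees, as in [14, 15].

## 3 Background on discrete graph diffusion

Let $d=pn\ge1$. A graph has adjacency matrix $A=(e_{ij})$ and degree vector $\mathbf d=(d_i)$. For an array $Y$ with $n$ rows, put $\|Y\|^2=n^{-1}\sum_i|Y_i|^2$ and let $\bar Y$ be its mean row. With $J=\mathbf 1\mathbf 1^\top/n$, set $\operatorname{std}(Y)=\|(I-J)Y\|$. As in [1], $\operatorname{std}(\hat p)$ is the standard deviation over all $n^2$ pairs.

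**GNNs.** We consider the networks of [1]:
$$\mathbf X^{(0)}=\mathbf X,\qquad \mathbf X^{(k)}=\sigma\big(\mathbf X^{(k-1)}\theta_0^{(k)}+S_k\mathbf X^{(k-1)}\theta_1^{(k)}+\mathbf 1b^{(k)}\big),\quad k\le K.$$
The activation $\sigma$ is $1$-Lipschitz, and the message-passing matrix is one of the following.

- **GIN:** $S_k=A/d$.
- **GCN:** $(S_k)_{ij}=(e_{ij}+1_{i=j})/\sqrt{(d_i+1)(d_j+1)}$.
- **GAT:** $(S_k)_{ij}=e_{ij}c_{ij}/\sum_le_{il}c_{il}$, with feature-dependent scores $c_{ij}\in[c_{\min},c_{\max}]$. Isolated nodes have zero rows.

The rows of $\mathbf X^{(K)}$ are denoted $x_i$. A constant $M\ge2$ bounds the widths, the norms of the weights and biases, $|\sigma(0)|$, $|\bar{\mathbf X}|$ and $c_{\max}/c_{\min}$. Unless stated otherwise, the constants $C,c>0$ and those implicit in $\lesssim,\asymp,O(\cdot)$ depend only on $K$ and $M$.

**Reverse process.** Fix $p\le1/2$, deterministic features $\mathbf X$, and a schedule $1=\bar\alpha_0>\dots>\bar\alpha_T\ge0$. At time $t$, the forward process of [3] resamples each pair from $\mathrm{Bernoulli}(p)$ with probability $\beta_t=1-\bar\alpha_t/\bar\alpha_{t-1}$.

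Sampling starts from an E-R graph $A^T$ with parameter $p$. At step $t$, a network whose weights may depend on $t$ predicts
$$\hat p^t_{ij}=\varphi_t(x_i,x_j,e^t_{ij}).$$
The entries of $A^{t-1}$ are then drawn independently from the forward posterior, averaged over a clean edge with law $\mathrm{Bernoulli}(\hat p^t_{ij})$. Statements about $\operatorname{std}(\hat p)$ always refer to links that ignore $e_{ij}$, as in [1].

Along the trajectory we assume that predictions have the scale of the prior.

**(A)** The link $\varphi_t(x,y,e)$ is symmetric in $x,y$, is $M(p+e)$-Lipschitz in each of them, and satisfies
$$p/M\le\varphi_t\le\min\{M(p+e),\,1-1/M\}.$$

For example, a sigmoid applied to $\log p$ plus a bounded symmetric Lipschitz score satisfies (A).

**Lemma 3.1.** *Let $\gamma_t=\beta_t/(1-\bar\alpha_t)\in(0,1]$. Then*
$$\mathbb P(e^{t-1}_{ij}=1\mid A^t)=(1-\gamma_t)e^t_{ij}+\gamma_t\psi_t(x_i,x_j,e^t_{ij}),$$
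*where $\psi_t$ is the affine function of $\varphi_t$ given in (5). If $\varphi_t$ satisfies (A), so does $\psi_t$, with constant $2M$.*

We enlarge $M$ accordingly and write $\Gamma=\sum_t\gamma_t$. All proofs are in Appendix A.

## 4 The Erdős–Rényi fixed point

**One step needs no logarithmic degree.** Our first result strengthens the theorem of [1] in its own setting.

**Theorem 4.1.** *Let the input be E-R with any parameter $p\ge1/n$. Let $\hat p_{ij}=\varphi(x_i,x_j)$, where $\varphi$ takes values in $[0,L]$ and is $L$-Lipschitz in each argument. Let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, simultaneously for all $\mathbf X$ with $|\bar{\mathbf X}|\le M$,*
$$\operatorname{std}(\hat p)\lesssim L\,(\operatorname{std}(\mathbf X)+\epsilon),$$
*provided that:*

- *for GCN and GIN, $pn\ge C(\epsilon^{-2}+\log(1/\delta))$;*
- *for GAT, $pn\ge C\log(1/(\epsilon\delta))$. If $pn\ge C\log(n/\delta)$, one may take $\epsilon=0$.*

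**The fixed point along the trajectory.** The density may drift during sampling, so we need a reference density. Define $x^{(0)}(r,\rho)=\bar{\mathbf X}$ and
$$x^{(k)}(r,\rho)=\sigma\big(x^{(k-1)}(r,\rho)\theta_0^{(k)}+s(r,\rho)\,x^{(k-1)}(\rho,\rho)\theta_1^{(k)}+b^{(k)}\big),\tag{1}$$
where $s=r$ for GIN, $s=\sqrt{r/\rho}$ for GCN, and $s=1$ for GAT. This describes a node of degree $rd$ among nodes of degree $\rho d$.

Write $x_t=x^{(K)}$ for the network used at step $t$, and put
$$\Psi_{t,e}(r,\rho)=\psi_t\big(x_t(r,\rho),x_t(\rho,\rho),e\big),$$
$$F_t(r,\rho)=(1-\gamma_t)r+\gamma_t\big[r\,\Psi_{t,1}(r,\rho)+(1/p-r)\Psi_{t,0}(r,\rho)\big].\tag{2}$$
The reference densities are $\rho_T=1$ and $\rho_{t-1}=F_t(\rho_t,\rho_t)$.

**Theorem 4.2.** *Assume (A). Then $\rho_t\asymp1$, and the sampler can be coupled with E-R graphs $\tilde A^t$ of parameter $p\rho_t$ so that, with $\eta_t=(nd)^{-1}\sum_{i\ne j}|e^t_{ij}-\tilde e^t_{ij}|$,*
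$$\mathbb E\Big[\eta_t+\frac{\operatorname{std}(\mathbf d^t)}d+\frac{\operatorname{std}(\hat p^t)}p\Big]\lesssim e^{C\Gamma}\big(\operatorname{std}(\mathbf X)+d^{-1/2}\big)\qquad(0\le t\le T).$$

Here and below the prediction term is omitted at $t=0$. For constant features, fixed $T$ and $d\to\infty$, the generated graph is thus an E-R graph up to a vanishing fraction of its edges. For the linear and cosine schedules, $e^{C\Gamma}$ is a power of $T$. We show next that such a factor cannot be avoided.

## 5 Exact fluctuations around the fixed point

From now on the features are constant. We need smoothness only at the reference points. We say that **(B) holds at $\rho$** if
$$|\sigma(z+u)-\sigma(z)-\sigma'(z)u|\le Mu^2\quad\text{for all }u$$
at every pre-activation $z$ used to compute $x_t(\rho,\rho)$, and if $\varphi_t(\cdot,\cdot,e)/(p+e)$ satisfies the analogous bound at $(x_t(\rho,\rho),x_t(\rho,\rho))$. Functions with Lipschitz derivatives qualify. So does ReLU, when these pre-activations stay away from zero.

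### 5.1 A scalar recursion for the degree variance

Evaluate the following quantities at $(r,\rho)=(\rho_t,\rho_t)$:
$$m_t=\partial_rF_t,\qquad \mu_t=(\partial_r+\partial_\rho)F_t,\qquad \ell_t=p^{-1}\partial_r\,\varphi_t\big(x_t(r,\rho),x_t(\rho,\rho)\big).$$
The first two measure how a step amplifies a change in one degree and a change in the density. With $\pi_e=(1-\gamma_t)e+\gamma_t\Psi_{t,e}(\rho_t,\rho_t)$, the noise added by the step is
$$\nu_t=\rho_t\pi_1(1-\pi_1)+(1/p-\rho_t)\pi_0(1-\pi_0).$$
Our prediction for the degree variance is $dv_t$, where
$$v_T=1-p,\qquad v_{t-1}=m_t^2v_t+\nu_t.\tag{3}$$

The error is controlled by the deterministic sequences
$$w_T^2=1/d,\qquad w_{t-1}^2=\max\{w_t^2,\ \max(m_t^2,\mu_t^2)w_t^2+\gamma_t/d\},\tag{4}$$
$$W_t=w_t+\sum_{s>t}\gamma_sw_s,\qquad \Delta_t=W_t^{1/3}+\sum_{s>t}\gamma_s\frac{W_s^{4/3}}{w_s}.$$

**Theorem 5.1.** *Assume constant features, (A), and (B) at each $\rho_t$. For every $t$ and $\delta>0$, with probability at least $1-\delta-C\Delta_t$,*
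$$\left|\frac{\operatorname{std}(\mathbf d^t)}d-\sqrt{\frac{v_t}d}\right|+\left|\frac{\operatorname{std}(\hat p^t)}p-|\ell_t|\sqrt{\frac{2v_t}d}\right|\lesssim\frac{W_t\Delta_t}\delta,\qquad \eta_t\lesssim\frac{W_t}\delta.$$

At $t=T$ and as $d\to\infty$, this gives
$$\operatorname{std}(\hat p)/p=|\ell_T|\sqrt{2(1-p)/d}+O_{\mathbb P}(d^{-2/3}).$$
Hence the condition $pn\gtrsim\epsilon^{-2}$ in Theorem 4.1 is necessary for every such GCN or GIN with $\ell_T$ bounded away from zero.

### 5.2 The stability threshold

Suppose now that the denoiser does not depend on $t$ and that its link ignores $e$. Let
$$q(\rho)=\varphi(x(\rho,\rho),x(\rho,\rho))/p.$$
We assume that $q$ is $(1-1/M)$-Lipschitz on $(0,\infty)$. This is automatic for GCN and GAT, where $q$ is constant. Let $\rho_*$ be the fixed point of $q$, and define the *degree gain*
$$\lambda=p^{-1}\,\partial_r\,\varphi\big(x(r,\rho_*),x(\rho_*,\rho_*)\big)\big|_{r=\rho_*}.$$
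It is the relative change of a predicted edge probability per relative change in the degree of one endpoint.

We consider the linear schedule $\bar\alpha_t=1-t/T$, for which we set $a=1$, and the cosine schedule $\bar\alpha_t=\cos^2(\pi t/2T)$, for which $a=2$.

**Theorem 5.2.** *In this setting, assume (A), and (B) at $\rho_*$ and each $\rho_t$. Let $d\to\infty$ with $K,M,\lambda$ fixed and $2\le T\le\exp(d^{1/25})$. With constants also depending on $\lambda$,*
$$v_0\asymp\begin{cases}1,&\lambda<1,\\ \log T,&\lambda=1,\\ T^{2a(\lambda-1)},&\lambda>1.\end{cases}$$
*For $\lambda>1$, put $T_*=d^{1/(2a(\lambda-1))}$.*

- ***Persistence.*** *If $\lambda\le1$, or if $\lambda>1$ and $T=o(T_*)$, then in probability*
$$\frac{\operatorname{std}(\mathbf d^0)^2}{dv_0}\to1\qquad\text{and}\qquad\eta_0\to0.$$
*The same holds along any deterministic sequence of times $t$.*
- ***Escape.*** *If $\lambda>1$ and $\liminf T/T_*>0$, then for every $\delta>0$ there are $c_\delta>0$ and deterministic times $t\ge1$ such that, for large $d$, with probability at least $1-\delta$,*
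$$\operatorname{std}(\mathbf d^t)\ge c_\delta d\qquad\text{and}\qquad\operatorname{std}(\hat p^t)\ge c_\delta p.$$
*If $T/T_*$ tends to a small enough positive constant, depending on $\delta$, the degree bound holds for the generated graph $A^0$ itself.*

**Examples.** A GAT has $\lambda=0$, so the conclusion drawn in [1] holds for it. Negative gains are stable however large they are, which a Lipschitz bound cannot detect.

Every value of $\lambda$ occurs for a one-layer GCN. Take $\mathbf X=\mathbf 1$ and
$$x_i=\tanh\big(4\lambda[(S\mathbf 1)_i-1]\big),\qquad \varphi(x,y)=p\big(1+\tfrac12\tanh(x+y)\big).$$
Thus, for every $\varepsilon>0$, a GCN with weights independent of $n$ turns the E-R prior into a macroscopically heterogeneous graph in $O(d^\varepsilon)$ steps.

## 6 Conclusion

Near an E-R graph, a smooth message-passing denoiser of any fixed depth responds to first order only to node degrees. This reduces the reverse process to a scalar recursion. In the setting of Theorem 5.2, the fixed point is stable for $\lambda<1$, marginal for $\lambda=1$, and unstable for $\lambda>1$.

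**Limitations and future work.** Our results are theoretical, and their constants depend on the depth and the weight norms. Theorem 5.1 covers edge-modulated and time-dependent denoisers, but we solve its recursion only in the setting of Section 5.2. We do not describe the process after escape, and escape does not imply that the output matches a data distribution. Spectral features are not covered.

## Appendix A. Proofs

Besides the Chernoff and Bernstein inequalities, we use three known results.

- **Schur test.** If all absolute row and column sums of a matrix are at most $b$, its operator norm is at most $b$.
- **Regularization** [15, Theorem 2.1]. Let $H$ be E-R with parameter $p'$. With probability at least $1-1/n$, the following holds. If $H'$ is obtained by deleting the edges at any set of at most $10/p'$ nodes, and has maximum degree $d'$, then $\|H'-\mathbb EH\|_{\rm op}\le C(\sqrt{np'}+\sqrt{d'})$.
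- **Burkholder–Rosenthal** [16]. Martingale differences $D_s$ satisfy
$$\mathbb E\Big(\sum_s D_s\Big)^4\lesssim\mathbb E\Big(\sum_s\mathbb E[D_s^2\mid\text{past}]\Big)^2+\sum_s\mathbb ED_s^4.$$

### A.1 Proof of Lemma 3.1

Write $\bar\alpha=\bar\alpha_t$, $\bar\alpha'=\bar\alpha_{t-1}$, $p_1=p$ and $p_0=1-p$. By Bayes' rule, the posterior probability of $e^{t-1}=1-e$ given $e^t=e$ and $e^0$ is
$$\frac{\beta_tp_e\,[\bar\alpha'1_{e^0=1-e}+(1-\bar\alpha')p_{1-e}]}{\bar\alpha1_{e^0=e}+(1-\bar\alpha)p_e}.$$
Put
$$\tau_e=\frac{(1-\bar\alpha)p_e}{\bar\alpha+(1-\bar\alpha)p_e},\qquad B_e=\bar\alpha'+(1-\bar\alpha')p_{1-e}(1-\tau_e)\in[\bar\alpha',1].$$
Averaging over $e^0$ gives the stated kernel, with
$$\psi(x,y,0)=(1-\bar\alpha')p\tau_0+B_0\varphi(x,y,0),\qquad \psi(x,y,1)=(1-\bar\alpha')p+B_1\varphi(x,y,1).\tag{5}$$

Both expressions are at most $p$ at $\varphi=0$ and at most $1$ at $\varphi=1$. Hence $\psi\le\varphi+(1-\varphi)p$, which gives the upper bounds in (A). Since $\tau_0\ge(1-\bar\alpha')/2$, we also have
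$$\psi\ge\bar\alpha'\varphi+(1-\bar\alpha')^2p/2\ge p/(2M).$$
The Lipschitz bound follows from $B_e\le1$. ∎

### A.2 Proof of Theorem 4.1

We work in a setting that will also cover the trajectory. Suppose $H^-\subseteq A\subseteq H^+$, where the pairs $(H^-_{ij},H^+_{ij})$, $i<j$, are i.i.d. and both edge probabilities lie in $[p/M,M^2p]$. Denote the degrees of $H^\pm$ by $d_i^\pm$.

Call $i$ *bad* if $d_i^+>2M^2d$ or $d_i^-<d/(4M)$. Let $U_k$ be the set of nodes at $H^+$-distance greater than $k$ from every bad node, and let $P_k$ be the coordinate projection onto $U_k$. Put
$$\zeta^2=\frac1n\sum_{i\notin U_{K+1}}(1+d_i^+/d)^2.$$

**Lemma A.1.** $\mathbb E\zeta^2\lesssim e^{-cd}$.

*Proof.* The expected number of paths of length $l$ from $i$ in $H^+$ is at most $(M^2d)^l$. Conditioning on such a path fixes at most one pair at its endpoint. By Chernoff's bound, the endpoint is then bad with probability $O(e^{-cd})$. So $\mathbb P(i\notin U_{K+1})\lesssim d^{K+1}e^{-cd}$. Since $\mathbb E(1+d_i^+/d)^4\lesssim1$, Cauchy–Schwarz gives the claim with a smaller $c$. ∎

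Fix $\rho\in[1/M,M^2]$. Put $h=\mathbf d/d-\rho\mathbf 1$, $x_*^{(k)}=x^{(k)}(\rho,\rho)$ and $x_*=x_*^{(K)}$.

**Lemma A.2.** *Let $z_i=|x_i-x_*|$ on $U_K$ and $z_i=1$ elsewhere. Then*
$$\|z\|\lesssim\operatorname{std}(\mathbf X)+\|h\|+\zeta.$$
*For GAT the term $\|h\|$ can be dropped.*

*Proof.* For $k\ge1$, a node of $U_k$ and all its neighbors lie in $U_{k-1}\subseteq U_0$. Thus $P_kS_k=P_kS_kP_{k-1}$. This matrix has entries $O(1/d)$, and $O(d)$ nonzero entries in each row and column. By the Schur test its operator norm is $O(1)$.

Let $E_k=\|P_k(\mathbf X^{(k)}-\mathbf 1x_*^{(k)})\|$, so that $E_0=\operatorname{std}(\mathbf X)$. Since $\sigma$ is $1$-Lipschitz and $|x_*^{(k-1)}|\lesssim1$,
$$E_k\lesssim E_{k-1}+\|P_k(S_k\mathbf 1-s(\rho,\rho)\mathbf 1)\|.$$

The last term vanishes for GAT and is at most $\|h\|$ for GIN. For GCN, the vector $y_i=\sqrt{(d_i+1)/(\rho d+1)}$ satisfies $Sy=y$, and $\|S\|_{\rm op}\le1$. Hence $\|S\mathbf 1-\mathbf 1\|\le2\|y-\mathbf 1\|\lesssim\|h\|$.

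Iterate over $k$. The nodes outside $U_K$ contribute at most $\zeta$. ∎

Now take $H^\pm=A$ and $\rho=1$. Since $|\hat p_{ij}-\varphi(x_*,x_*)|\le L(z_i+z_j)$, we have $\operatorname{std}(\hat p)\le2L\|z\|$.

**GAT.** Lemma A.1 gives $\mathbb P(\zeta>\epsilon)\lesssim\epsilon^{-2}e^{-cd}$. It also gives $\mathbb P(\zeta>0)\lesssim ne^{-cd}$, because $\zeta>0$ forces $\zeta^2\ge1/n$.

**GCN and GIN.** It suffices to show that $\|h\|+\zeta\lesssim d^{-1/2}$ with probability $1-Ce^{-cd}$. For $\zeta$ this follows from Lemma A.1.

Split $d_i-\mathbb Ed_i=Y_i+Y_i'$ according to whether the neighbor's index is larger or smaller than $i$. The $Y_i$ are independent. Bernstein's inequality gives
$$\mathbb E\exp\big(\min(Y_i^2,d^2)/4d\big)\le C,\qquad \mathbb E\big[Y_i^21_{|Y_i|>d}\big]\lesssim e^{-cd}.$$
Apply Markov's inequality to the product of the exponentials and to the sum of the tails. This yields $\sum_iY_i^2\lesssim nd$ with probability at least $1-e^{-n}-Ce^{-cd}$. The same holds for $Y'$. Finally, $n\ge d$ and $|\mathbb Ed_i-d|\le1$.

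All these events depend only on the graph, so the bound is simultaneous in $\mathbf X$. ∎

### A.3 Proof of Theorem 4.2

**Coupling.** Abbreviate $\psi_e=\Psi_{t,e}(\rho_t,\rho_t)$ and $b=\min(Mp,1-1/M)$. At step $t$, each pair is *refreshed* independently with probability $\gamma_t$. A refreshed pair draws a uniform variable and becomes an edge exactly when this variable is below a threshold. We run four chains with the same refreshes and uniforms.

| Chain | Threshold at a non-edge | Threshold at an edge | Initial density |
|---|---|---|---|
| $A^t$ | $\psi_t(x_i,x_j,0)$ | $\psi_t(x_i,x_j,1)$ | $p$ |
| $\tilde A^t$ | $\psi_0$ | $\psi_1$ | $p$ |
| $H^{-,t}$ | $p/M$ | $p/M$ | $p/M$ |
| $H^{+,t}$ | $b$ | $1-1/M$ | $p^+=b/(b+1/M)$ |

The initial graphs also use common uniforms, so $\tilde A^T=A^T$. Note that $p\le p^+\le\min(M^2p,1-1/M)$.

By (A) and induction, both $A^t$ and $\tilde A^t$ lie between $H^{-,t}$ and $H^{+,t}$. The chains $H^\pm$ are stationary, and $\tilde A^t$ is E-R with parameter $p\rho_t$ by (2). Thus $p/M\le p\rho_t\le p^+$.

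Section A.2 therefore applies at each time with $\rho=\rho_t$, and defines $h^t$ and $\zeta_t$. Let $\mathbb E_t$ denote expectation given the history down to time $t$.

**One-step estimates.** Let $\Theta_i=d^{-1}\sum_{j\ne i}|\psi_t(x_i,x_j,e_{ij})-\psi_{e_{ij}}|$. With $z$ as in Lemma A.2, each summand is $O((p+e_{ij})(z_i+z_j))$. Hence $\Theta_i\lesssim z_i+\bar z+(Az)_i/d$ on $U_1$, and $\Theta_i\lesssim1+d_i/d$ elsewhere. Since $\|P_1A\|_{\rm op}\lesssim d$,
$$\|\Theta\|\lesssim\operatorname{std}(\mathbf X)+\|h^t\|+\zeta_t.\tag{6}$$

As $|\psi_1-\psi_0|\le1-1/M$, the coupling gives
$$\mathbb E_t\eta_{t-1}\le(1-\gamma_t/M)\eta_t+\gamma_t\|\Theta\|.\tag{7}$$
Summing the transition probabilities over $j\ne i$ gives
$$\mathbb E_th_i^{t-1}=\big(1-\gamma_t+\gamma_t(\psi_1-\psi_0)\big)h_i^t+O\big(\gamma_t(\Theta_i+1/d)\big).$$

Let $\xi^t=h^{t-1}-\mathbb E_th^{t-1}$. Conditionally, $d\xi_i^t$ is a sum of independent centered Bernoulli variables. Its variance $V_i^t$ is at most the expected number of changed pairs at $i$, so
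$$V_i^t\le\gamma_t(Md+d_i^+),\qquad \mathbb E(V_i^t)^2\lesssim\gamma_t^2d^2.\tag{8}$$

**Iteration.** Combine these estimates with Lemma A.1 and the inequality $(x+\gamma y)^2\le(1+\gamma)x^2+2\gamma y^2$. We obtain
$$\mathbb E\|h^{t-1}\|^2\le(1+C\gamma_t)\mathbb E\|h^t\|^2+C\gamma_t\big(\operatorname{std}(\mathbf X)^2+1/d\big).$$
Since $\mathbb E\|h^T\|^2\lesssim1/d$, it follows that $\mathbb E\|h^t\|^2\lesssim e^{C\Gamma}(\operatorname{std}(\mathbf X)^2+1/d)$. This bounds the degree term. Lemma A.2 then bounds the predictions, and (6)–(7) bound $\eta_t$. ∎

### A.4 Proof of Theorem 5.1

We first linearize one step. We drop the time index and put
$$\hat h=P_0h,\qquad \kappa=\|P_0(A/d-\rho J)P_0\|_{\rm op},\qquad \omega=\kappa\|h\|+\zeta+1/d.$$
Then $|\hat h_i|\lesssim1$, $\|h-\hat h\|\lesssim\zeta$ and $\kappa\lesssim1$. The identity
$$P_1h=P_1(A/d-\rho J)P_0\mathbf 1-\rho P_1J(I-P_0)\mathbf 1$$
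also gives $\|h\|\lesssim\kappa+\zeta$.

**Lemma A.3.** *We have $\kappa\lesssim\eta^{1/3}+\kappa_0$, where $\mathbb E\kappa_0^2\lesssim1/d$.*

*Proof.* For $H\in\{H^+,\tilde A\}$ with parameter $p'$, consider $\|P_0(H-p'\mathbf 1\mathbf 1^\top)P_0\|_{\rm op}/d$. Let $\kappa_0$ be the sum of these two quantities. By the Schur test, $\kappa_0\lesssim1$ always.

By the Chernoff and Markov inequalities, at most $10/p'$ nodes have $H$-degree above $2M^2d$, except with probability $O(de^{-cd})$. These nodes are bad, so deleting their edges does not change $P_0HP_0$. The regularization theorem gives $\kappa_0\lesssim d^{-1/2}$ outside an event of probability $O(1/d)$. Hence $\mathbb E\kappa_0^2\lesssim1/d$.

Next, let $D=|A-\tilde A|$ entrywise, so that $D\le H^+$. At most $\eta^{2/3}n$ nodes have $D$-degree above $\eta^{1/3}d$. The block of $D$ on the other nodes has norm at most $\eta^{1/3}d$.

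The exceptional rows of $P_0DP_0$ are dominated entrywise by those of $P_0H^+P_0$. Their norm is therefore at most $\kappa_0d+p^+n\eta^{1/3}$, and the same holds for the exceptional columns. Thus
$$\|P_0(A-\tilde A)P_0\|_{\rm op}\le\|P_0DP_0\|_{\rm op}\lesssim(\eta^{1/3}+\kappa_0)d.$$
The triangle inequality finishes the proof. ∎

**Lemma A.4.** *We have*
$$\mathbb E_th^{t-1}=\big[m_t(I-J)+\mu_tJ\big]h+\gamma_tR,$$
*where $|R_i|+|\bar R|\lesssim h_i^2+z_i$ for some $z\ge0$ with $\|z\|\lesssim\omega$. Moreover, with squares taken entrywise,*
$$\big|\operatorname{std}(\hat p)/p-\sqrt2\,|\ell_t|\operatorname{std}(h)\big|\lesssim\|\hat h^2\|+\omega.\tag{9}$$

*Proof.* By (2) and (A), $|m_t-1|+|\mu_t-1|\lesssim\gamma_t$, and always $|R_i|\lesssim1+|h_i|+|\bar h|$. Since $\|h\|\lesssim1+\zeta$, both claims are immediate if $\zeta>1$. Assume $\zeta\le1$. Then $\|h\|\lesssim1$ and $\bar h^2\le\|h\|^2\lesssim\omega$.

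Write $Y\approx Y'$ on a set $U$ if $|Y_i-Y'_i|\lesssim\hat h_i^2+z_i$ on $U$, for some $z\ge0$ with $\|z\|\lesssim\omega$. We use three rules, in which $u,u'$ are bounded vectors.

1. The terms $\hat h_i\bar h$, $\bar h^2$ and $1/d$ are $\approx0$. So is any bounded array supported outside $U_{K+1}$.
2. If $Y_i\approx\hat h_iu+\bar hu'$ on $U_k$ with $k\le K$, then $\overline{P_kY}=\bar h(u+u')+O(\omega)$, and $(AY)_i/d\approx\rho\bar h(u+u')$ on $U_{k+1}$.
3. For such $Y$, and for Lipschitz $f$ with a quadratic Taylor bound at $y_0$, we have $f(y_0+Y_i)\approx f(y_0)+Df(y_0)(\hat h_iu+\bar hu')$ on $U_k$.

Rule 1 is immediate. The first part of rule 2 follows by averaging, using $\|\hat h\|^2\lesssim\omega$. For its second part, $AY=AP_kY$ on $U_{k+1}$, and
$$\|P_{k+1}(A/d-\rho J)P_kY\|\le\kappa\|P_kY\|\lesssim\kappa(\|h\|+\omega)\lesssim\omega.$$
For rule 3, first replace $Y_i$ by its linear part using the Lipschitz bound, and then expand.

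*Node representations.* Let $u_k$ and $u_k'$ be the derivatives of $x^{(k)}$ in its first and second arguments at $(\rho,\rho)$. We claim that
$$x_i^{(k)}-x_*^{(k)}\approx\hat h_iu_k+\bar hu_k'\quad\text{on }U_k.\tag{10}$$
This is trivial for $k=0$. For GAT both sides vanish on $U_k$ for all $k$. For the other networks, assume (10) at layer $k-1$, and omit that index from $x_*,u,u'$.

For GIN, rule 2 gives, on $U_k$,
$$(S\mathbf X^{(k-1)})_i\approx(\rho+h_i)x_*+\rho\bar h(u+u').$$

For GCN, put $f_i=\sqrt{\rho d/(d_i+1)}$. On $U_0$ this is bounded and $f_i\approx1-h_i/(2\rho)$. So, on $U_{k-1}$,
$$f_jx_j^{(k-1)}-x_*\approx h_j\big(u-x_*/(2\rho)\big)+\bar hu'.$$
We have $S_{ij}=f_if_j(e_{ij}+1_{i=j})/(\rho d)$, and the self-loops contribute an array of norm $O(1/d)$. Rules 1 and 2 give, on $U_k$,
$$(S\mathbf X^{(k-1)})_i\approx\Big(1+\frac{h_i-\bar h}{2\rho}\Big)x_*+\bar h(u+u').$$

In both cases the right side is the first-order expansion of $s(r,\rho')x^{(k-1)}(\rho',\rho')$ about $(\rho,\rho)$, evaluated at $(r,\rho')=(\rho+h_i,\rho+\bar h)$. Rule 3 and (1) now give (10).

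*Edge updates.* Put $y_i=\hat h_iu_K+\bar hu_K'$ and $\psi_e'=\nabla_1\psi_t(x_*,x_*,e)$, so that $|\psi_e'|\lesssim p+e$. By (10), (A), (B) and (5), for all $i,j,e$,
$$\psi_t(x_i,x_j,e)=\psi_e+\psi_e'\cdot(y_i+y_j)+O\big((p+e)(\tilde z_i+\tilde z_j)\big),\tag{11}$$
where $\tilde z\ge0$ and $\tilde z\approx0$. Nodes outside $U_K$ are covered by rule 1.

Set $e=e_{ij}$, sum over $j\ne i$, and apply rule 2 to $y$ and $\tilde z$. On $U_{K+1}$,
$$\begin{aligned}\frac1d\sum_{j\ne i}\psi_t(x_i,x_j,e_{ij})\approx{}&(\rho+h_i)\psi_1+(1/p-\rho-h_i)\psi_0\\&+\big[\rho\psi_1'+(1/p-\rho)\psi_0'\big]\cdot\big(y_i+\bar h(u_K+u_K')\big).\end{aligned}$$
This is the first-order expansion of the bracket in (2), evaluated at $(\rho+h_i,\rho+\bar h)$. Hence $R\approx0$ on $U_{K+1}$. The remaining nodes contribute $O(\zeta)$ in norm, and averaging gives $|\bar R|\lesssim\omega$.

Finally, (11) also holds for $\varphi_t$. It shows that $\hat p_{ij}/p$ equals a constant plus $\ell_t(\hat h_i+\hat h_j)+O(\tilde z_i+\tilde z_j)$. This proves (9). ∎

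We now prove the theorem. We may assume $W_t\le1$, since otherwise $\Delta_t>1$. Both $w_s$ and $W_s$ increase as $s$ decreases.

**Step 1: the linear process.** Define $g^T=h^T$ and
$$g^{s-1}=[m_s(I-J)+\mu_sJ]g^s+\xi^s,$$
using the actual noise $\xi^s$ of the sampler. Treat the initial draw as step $T+1$, with $\gamma_{T+1}=1$, $\nu_{T+1}=1-p$, $w_{T+1}=w_T$ and $\xi^{T+1}=h^T+\mathbf 1/n$.

Let $\Lambda_{t,s}=\prod_{t<j<s}\max(|m_j|,|\mu_j|)$. By (4),
$$\Lambda_{t,s}\le w_t/w_s\le w_t\sqrt d,\qquad \sum_{s=t+1}^{T+1}\Lambda_{t,s}^2\gamma_s/d\le w_t^2.\tag{12}$$

Unrolling the recursion writes $g_i^t$ as a deterministic term of size at most $\Lambda_{t,T+1}/n\le w_t$, plus a sum of the martingale differences $\xi_i^s$ and $\bar\xi^s$ with coefficients $O(\Lambda_{t,s})$.

By (8), the conditional variance of $\xi_i^s$ has $L^2$ norm $O(\gamma_s/d)$. Also $\mathbb E(\xi_i^s)^4\le d^{-4}\,\mathbb E[3(V_i^s)^2+V_i^s]\lesssim\gamma_s/d^2$. Jensen's inequality gives the same bounds for $\bar\xi^s$. The Burkholder–Rosenthal inequality, Minkowski's inequality and (12) yield
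$$\mathbb E(g_i^t)^4\lesssim w_t^4.\tag{13}$$

**Step 2: a pathwise comparison.** Put
$$Z_i^t=\sum_{t<s\le T}\gamma_s\big(|R_i^s|+2|\bar R^s|\big)/w_s.$$
By Lemma A.4 and (12), $|h_i^t-g_i^t|\le w_tZ_i^t$. Inserting this into the bound on $R$ gives, for some constant $C_1$,
$$Z_i^t\le N_i^t+C_1\sum_{t<s\le T}\gamma_sw_s(Z_i^s)^2,\qquad N_i^t:=C_1\sum_{t<s\le T}\gamma_s\frac{(g_i^s)^2+z_i^s}{w_s}.$$

If $4C_1W_tN_i^t\le1$, downward induction shows that $Z_i^s\le2N_i^t$ for all $s\ge t$. Otherwise $1\lesssim W_tN_i^t$, and we use $|h_i^t-g_i^t|\lesssim1+(g_i^t)^2+|h_i^t-\hat h_i^t|$. Combining the two cases,
$$\|h^t-g^t\|\lesssim W_tY_t+\|(g^t)^2\|+\zeta_t,\qquad Y_t:=\sum_{t<s\le T}\gamma_s\frac{\|(g^s)^2\|+\omega_s}{w_s}.\tag{14}$$

**Step 3: closing the estimate.** Let $\Omega_s=\{Y_s\le1\}$. This event is determined by the history down to time $s+1$, and $\Omega_{s-1}\subseteq\Omega_s$. For $s\ge t$, (13), (14) and Lemma A.1 give
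$$\mathbb E\big[\|h^s\|^21_{\Omega_s}\big]\lesssim W_s^2.\tag{15}$$

By (6) and (7),
$$\mathbb E[\eta_{s-1}1_{\Omega_{s-1}}]\le(1-\gamma_s/M)\mathbb E[\eta_s1_{\Omega_s}]+C\gamma_sW_s.$$
Monotonicity of $W$ then gives $\mathbb E[\eta_s1_{\Omega_s}]\lesssim W_s$. By Lemma A.3, $\mathbb E[\kappa_s^21_{\Omega_s}]\lesssim W_s^{2/3}$. Cauchy–Schwarz and (15) now give $\mathbb E[\omega_s1_{\Omega_s}]\lesssim W_s^{4/3}$.

Since $\min(Y_t,1)\le\sum_{t<s\le T}1_{\Omega_s}(Y_{s-1}-Y_s)$, we get $\mathbb E\min(Y_t,1)\lesssim\Delta_t$. Therefore
$$\mathbb P(\Omega_t^c)\lesssim\Delta_t,\qquad \mathbb E\big[\|h^t-g^t\|1_{\Omega_t}\big]\lesssim W_t\Delta_t.\tag{16}$$

**Step 4: the variance of the linear process.** Let $Q_s=\operatorname{std}(g^s)^2$, with $g^{T+1}=0$. Then
$$Q_{s-1}=m_s^2Q_s+\mathbb E_s\operatorname{std}(\xi^s)^2+D_s,$$
where $D_s$ is the martingale difference
$$D_s=\frac{2m_s}n\sum_i(g_i^s-\bar g^s)\xi_i^s+\operatorname{std}(\xi^s)^2-\mathbb E_s\operatorname{std}(\xi^s)^2.$$

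For an unordered pair $f$, let $\chi_f=e_f^{s-1}-\mathbb E_se_f^{s-1}$. These variables are conditionally independent, and
$$nd^2\operatorname{std}(\xi^s)^2=\sum_{f,f'}\big(|f\cap f'|-4/n\big)\chi_f\chi_{f'}.$$
This quadratic form has conditional mean $(1-2/n)\sum_iV_i^s$. Its conditional variance is $O(\sum_i[V_i^s+(V_i^s)^2])$.

Replace each transition probability by $\pi_{e_{ij}}$ and use (6). This gives
$$\mathbb E_s\operatorname{std}(\xi^s)^2=\frac{\nu_s}d+O\Big(\frac{\gamma_s}d\big(\|h^s\|+\zeta_s+1/n\big)\Big).$$
At $s=T+1$ only the $1/n$ error is present.

The first term of $D_s$ has second moment $O\big((nd)^{-2}\sum_i\mathbb E[(g_i^s-\bar g^s)^2V_i^s]\big)$. So (8) and (13) give $\mathbb ED_s^2\lesssim\gamma_sw_s^2/(nd)$.

Subtract the recursion (3), divided by $d$, and unroll. By (12), the martingale terms have total second moment $O(w_t^4/n)$. By (12) and (15), the other errors have total expectation $O(w_t^2W_t)$ on $\Omega_t$. Since $n^{-1/2}\le W_t$,
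$$\mathbb E\big[|Q_t-v_t/d|1_{\Omega_t}\big]\lesssim w_t^2W_t.$$
Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we conclude that
$$\mathbb E\big[\big|\operatorname{std}(g^t)-\sqrt{v_t/d}\big|1_{\Omega_t}\big]\lesssim w_tW_t^{1/2}\le W_t\Delta_t.$$

Together with (16), this bounds the degree error in expectation on $\Omega_t$. For the predictions, use (9), the inequality $\hat h_i^2\lesssim g_i^2+|h_i-g_i|$, and the bound on $\omega_t$ from Step 3. That step also bounds $\eta_t$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 5.2

**The schedule.** We have
$$1-\gamma_t=\frac{\bar\alpha_t(1-\bar\alpha_{t-1})}{\bar\alpha_{t-1}(1-\bar\alpha_t)}.$$
For both schedules this gives $\gamma_t=\gamma_{T+1-t}$. For $t\le t_0=\lfloor T/2\rfloor$ it gives $1-\gamma_t=(1-1/t)^a(1+O(1/T))$, and so
$$\gamma_t=a/t+O(t^{-2}+T^{-1}).$$
Thus $1\le\Gamma\lesssim\log T$ and $\sum_t\gamma_t^2\lesssim1$. Put $G_t=\sum_{t<s\le t_0}\gamma_s$. Then $G_t=a\log\frac T{t+1}+O(1)$ and $1-\bar\alpha_t\lesssim e^{-G_t}$.

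**The multipliers.** Differentiating (2) and using (5),
$$m_t=1-\gamma_t(1-\psi_1+\psi_0)+\gamma_t\bar B\ell_t,\qquad \bar B=p\rho_tB_1+(1-p\rho_t)B_0.$$
The same formula holds for $\mu_t$, with $q'(\rho_t)$ in place of $\ell_t$. Since $1-\tau_e\le\bar\alpha_t/p_e$, we have $\bar\alpha_{t-1}\le\bar B\le\min(1,C\bar\alpha_{t-1})$.

For $t>t_0$, it follows that
$$\max(|m_t|,|\mu_t|)\le1-\gamma_t/M+C\varepsilon_t,\qquad \varepsilon_t:=\gamma_t\bar\alpha_{t-1}\le2(\bar\alpha_{t-1}-\bar\alpha_t).$$

For $t\le t_0$, (5) gives $\psi_e=pq(\rho_t)+O(p(1-\bar\alpha_{t-1}))$. Hence
$$|\rho_{t-1}-\rho_*|\le(1-\gamma_t/M)|\rho_t-\rho_*|+C\gamma_te^{-G_{t-1}},$$
and so $|\rho_t-\rho_*|\lesssim e^{-G_t/M}$.

If a quadratic Taylor bound holds at two points, comparing the two expansions shows that the derivatives there differ by at most a constant times the distance. Applying this along (1) gives $|\ell_t-\lambda|\lesssim|\rho_t-\rho_*|$. Therefore, for $t\le t_0$ and with $\varepsilon_t:=\gamma_te^{-G_t/M}$,
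$$m_t=1+(\lambda-1)\gamma_t+O(\varepsilon_t),\qquad |\mu_t|\le1-\gamma_t/M+O(\varepsilon_t).$$
Over the whole trajectory, $\sum_t\varepsilon_t\lesssim1$.

**Solving the recursions.** By (A) and $p\rho_t\le1-1/M$, we have $\nu_t\asymp\gamma_t$. This implies $v_t\lesssim dw_t^2$. Also $v_{t-1}\ge(1-C\gamma_t)_+v_t+c\gamma_t$, so $v_t\gtrsim1$ at all times.

In (4), the summable errors $\varepsilon_t+\gamma_t^2$ change the solution by a bounded factor at most. Apart from these errors, the squared multiplier is at most $1-c\gamma_t$ when $t>t_0$ or $\lambda<1$. Otherwise it is at most $e^{2(\lambda-1)\gamma_t}$. This gives the upper bounds in
$$v_t\asymp dw_t^2\asymp\begin{cases}1,&\lambda<1,\\ 1+G_t,&\lambda=1,\\ e^{2(\lambda-1)G_t},&\lambda>1.\end{cases}\tag{17}$$

For the lower bounds with $\lambda\ge1$, start (3) when $G_t$ first exceeds a large constant. From then on the error in $m_t$ is at most $1/2$, so $\prod_{t<j\le s}m_j\asymp e^{(\lambda-1)(G_t-G_s)}$. The bounds $v\gtrsim1$ and $\nu_t\gtrsim\gamma_t$ complete (17). Taking $t=0$ gives the stated order of $v_0$.

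**The error terms.** If $\lambda\le1$, then $W_t\lesssim\Gamma w_t$ and $w_t^2\lesssim\Gamma/d$. Hence
$$W_t\Delta_t/w_t\lesssim\Gamma^{7/2}d^{-1/6}=o(1).$$

If $\lambda>1$, the geometric growth in (17) gives $\sum_{s>t}\gamma_sw_s^\theta\lesssim w_t^\theta+\Gamma d^{-\theta/2}$ for $\theta\in\{1/3,1\}$. Consequently
$$W_t\lesssim w_t+\Gamma d^{-1/2},\qquad \Delta_t\lesssim w_t^{1/3}+\Gamma^{7/3}d^{-1/6}.$$
Since $w_t\ge d^{-1/2}$, this yields $W_t\Delta_t/w_t\lesssim w_t^{1/3}+\Gamma^{10/3}d^{-1/6}$.

In all cases, uniformly in $t$,
$$W_t^{1/3}\le\Delta_t\le W_t\Delta_t/w_t\lesssim w_t^{1/3}+o(1).\tag{18}$$

**Persistence.** Under the stated conditions, $w_t\le w_0\to0$ by (17). Theorem 5.1, (17) and (18) give both limits.

**Escape.** Now $w_1\asymp(T/T_*)^{a(\lambda-1)}$ is bounded below. Fix a small $\vartheta>0$, and let $t\ge1$ be the largest time with $w_t\ge\vartheta$. Since $w_T\to0$ and $w_t\lesssim w_{t+1}$, we have $w_t\asymp\vartheta$. By (17), $G_t\to\infty$, so $\ell_t\to\lambda$.

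Apply Theorem 5.1 with $\delta/2$. Both main terms have order $\vartheta$. By (18), the relative error is $O((\vartheta^{1/3}+o(1))/\delta)$, and the additional failure probability is $O(\vartheta^{1/3})+o(1)$. Choosing $\vartheta$ small enough in terms of $\delta$ gives both lower bounds.

If $T/T_*$ tends to a sufficiently small positive constant, then $w_0$ is itself of the order of a small positive constant. The same argument then applies to the degrees at $t=0$. ∎
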